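# Non-PSD Kernel Sketching and a Phase Transition for Logistic Regression Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a small subset of a data set that preserves the average loss of every model up to an error $\epsilon$. Random sampling gives coresets of size $O(1/\epsilon^2)$. For analytic losses and linear models of small norm, discrepancy methods give size $O(\sqrt d/\epsilon)$. We study what happens at larger norms. For logistic regression with unit-norm data and models of norm at most $R$, the optimal exponent of $1/\epsilon$ equals $1$ exactly when $R\le\pi$. For every $R>\pi$ it lies strictly between $1$ and $2$, and we give a variational formula for it. The exponent is $2-\Theta(1/R)$ for large $R$, and no other data structure improves on it. For an arbitrary Lipschitz loss, we show that there are three regimes, separated by the radius of convergence and the radius of real analyticity. The proofs treat the loss as a kernel that is not positive semidefinite and bound it through complex factorizations.

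## 1 Introduction

Fitting a linear model to a large data set $X=(x_1,\dots,x_n)$ requires many evaluations of an average
$$F_X(q)=\frac1n\sum_{i=1}^n \ell\big(R\langle x_i,q\rangle\big).$$
Here $x_i$ and $q$ lie in the unit ball of $\mathbb R^d$, labels are absorbed into the $x_i$, and $R$ bounds the norm of the model. Logistic regression is the case $\ell(u)=\log(1+e^{-u})$. When $n$ is large, one would like to replace $X$ by a small subset with nearly the same average for all $q$. For a Lipschitz loss, $O(1/\epsilon^2)$ uniformly sampled points give error $\epsilon$. We ask when the exponent $2$ can be lowered, and by how much, if factors polynomial in $d$ are allowed.

**Coresets for Classification.** Most coresets for logistic regression come from importance sampling and have size at least of order $\epsilon^{-2}$ (Munteanu et al., 2018; Alishahi and Phillips, 2024; Alishahi et al., 2026). Polynomial approximation gives summaries of size $d^{O(\log(1/\epsilon))}$ (Huggins et al., 2017), which is not polynomial.

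Discrepancy methods can do better. Phillips and Tai (2020) obtain size $\tilde O(\sqrt d/\epsilon)$ for density estimates with positive semidefinite (PSD) kernels. Karnin and Liberty (2019, Theorem 18) obtain $O(\sqrt d/\epsilon)$ for every analytic loss at *some* radius $R$, and for the logistic loss at $R=1$. Their proof sums a Taylor series, so it stops at the radius of convergence. To our knowledge, it was unknown whether their bound persists at larger radii, and even whether any exponent below $2$ is possible there.

**Lower Bounds for Sketches.** Li et al. (2021) prove a $\tilde\Omega(\epsilon^{-2})$ space bound for the loss $|u|$. Dexter et al. (2024) prove a bound of this kind for logistic regression with models of unrestricted norm. The latter uses the limit in which the logistic loss develops a kink, so it does not apply at a fixed radius.

**Complex Square Roots.** The kernel $\ell(R\langle x,q\rangle)$ is generally not PSD. Feng, Roosta and Woodruff (2021) sketch a non-PSD matrix by writing it as $B^\top B$ with $B$ complex, and they charge the error to the PSD matrix $B^*B$. We apply this idea to the kernel. A complex square root of its Taylor series yields a PSD majorant and recovers the result of Karnin and Liberty. To go further, we add the complex kernels $e^{i\tau\langle x,q\rangle}$ and measure them in Schatten $p$-norms. These norms grow more slowly in $\tau$ than the square root predicts, and the index $p$ becomes the exponent of the coreset.

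**Contributions.** Let $\alpha(R)$ be the optimal exponent of $1/\epsilon$.

- We construct coresets of size $O((\sqrt d/\epsilon)^p)$ with $p<2$ for every loss that is real analytic on $[-R,R]$ (Theorem 2).
- For logistic regression we prove $\alpha(R)=\kappa^{-1}(\min\{1,\pi/R\})$, where $\kappa:[1,2]\to[0,1]$ is a decreasing bijection that does not depend on the loss (Theorem 3). For $R>\pi$ the lower bound holds for all data structures. Explicit bounds on $\kappa$ give, for example, $1.34\le\alpha(10)\le1.38$.
- For every locally Lipschitz loss, and at all but two radii, we decide whether $\alpha(R)$ is $1$, is $2$, or lies strictly between (Theorem 4).

**Notation.** We write $\mathbb B_d$ for the Euclidean unit ball and $f(t)=\ell(Rt)$ for $t\in[-1,1]$. Throughout, $\ell$ is locally Lipschitz and $f$ is not constant. The transpose and conjugate transpose of $K$ are $K^\top$ and $K^*$. The Schatten norm $\|K\|_p$ is the $\ell_p$ norm of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. Constants may depend on $\ell$, $R$ and $p$, but never on $n$, $d$ or $\epsilon$.

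**Definition 1 (Coreset and sketch exponents).** An $\epsilon$-coreset of $X$ is a subsequence $S$ with $\sup_{q\in\mathbb B_d}|F_X(q)-F_S(q)|\le\epsilon$. Let $m(d,\epsilon)$ be the least $m$ such that every $X$ in $\mathbb B_d$ has an $\epsilon$-coreset of size at most $m$. Let $2^{b(d,\epsilon)}$ be the least number of closed sup-norm balls of radius $\epsilon$ that cover all the functions $F_X$. Define
$$\alpha(R)=\inf\{p>0:\ \exists C\ \ \forall d\ge1\ \ \forall\epsilon\in(0,\tfrac12),\ \ m(d,\epsilon)\le Cd^C\epsilon^{-p}\}.$$
Define $\beta(R)$ in the same way from $b(d,\epsilon)$.

Any data structure from which $F_X$ can be recovered to within $\epsilon$ needs about $b(d,\epsilon)$ bits. Rounding the points of a coreset to a net shows $\beta(R)\le\alpha(R)$. Sampling shows $\alpha(R)\le2$. A data set with two distinct points, one of frequency $\Theta(\epsilon)$, shows $\alpha(R)\ge1$.

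**Definition 2 (Kernel norms).** A configuration $\mathcal C$ consists of finitely many points $x_i$ and $q_j$ in some $\mathbb B_d$, with probability vectors $(\mu_i)$ and $(\nu_j)$. For $g:[-1,1]\to\mathbb C$, put
$$g[\mathcal C]=\big(\sqrt{\mu_i\nu_j}\,g(\langle x_i,q_j\rangle)\big)_{i,j},\qquad \|g\|_{(p)}=\sup_{\mathcal C}\|g[\mathcal C]\|_p .$$
The supremum ranges over all dimensions. With $e_\tau(t)=e^{i\tau t}$, define
$$\kappa(p)=\sup_{\tau>0}\frac1\tau\log\|e_\tau\|_{(p)},\qquad 1\le p\le2 .$$

## 2 Coresets for Non-PSD Kernels

We first bound kernel norms and then turn these bounds into coresets.

### 2.1 Schatten Norms of Complex Kernels

**Lemma 1 (Complex square root).** If $g(t)=\sum_k a_kt^k$ and $A=\sum_k|a_k|<\infty$, then $\|g\|_{(p)}\le A$ for all $p\ge1$.

*Proof.* Let $\phi(x)=(\sqrt{a_k}\,x^{\otimes k})_{k\ge0}$, with complex square roots. Then $g(\langle x,q\rangle)=\phi(x)^\top\phi(q)$ and $\phi(x)^*\phi(x)\le A$. Hence $g[\mathcal C]$ is a product of two matrices of Frobenius norm at most $\sqrt A$. It follows that $\|g[\mathcal C]\|_p\le\|g[\mathcal C]\|_1\le A$. ∎

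The real form of this factorization is Krivine's (1979). It gives $\kappa(p)\le1$. The next theorem improves on this by using the fact that the data are real.

**Theorem 1.** For $1\le p\le2$,
$$\kappa_-(p):=\sup_{0<t\le\pi/4}\frac{\log(\cos^pt+\sin^pt)}{pt}\ \le\ \kappa(p)\ \le\ \sup_{0<r<1}\frac{r^{p-1}-r}{1+r^p}=:\kappa_+(p).$$
Moreover, $\kappa$ is continuous and strictly decreasing, with $\kappa(1)=1$ and $\kappa(2)=0$.

*Proof.* **Lower bound.** Let $x$ and $q$ be uniform on $\{-1,1\}$. Then $e_t[\mathcal C]$ has singular values $\cos t$ and $\sin t$.

**Upper bound.** Lemma 1 covers $p=1$, so let $p>1$. Fix $\mathcal C$, and add points of weight zero so that $K_\tau=e_\tau[\mathcal C]$ is square. Let $X_k$ and $Q_k$ be the real diagonal matrices that list the $k$-th coordinates of the $x_i$ and of the $q_j$. Then
$$\frac{d}{d\tau}K_\tau=i\sum_kX_kK_\tau Q_k,\qquad \sum_kX_k^2\preceq I,\qquad\sum_kQ_k^2\preceq I .$$
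Take a singular value decomposition $K_\tau=U\Sigma V^*$. The matrices $A_k=U^*X_kU$ and $B_k=V^*Q_kV$ are Hermitian. For $p>1$, the map $K\mapsto\|K\|_p^p$ is differentiable, with derivative $p\operatorname{Re}\operatorname{tr}(\Sigma^{p-1}U^*EV)$ in the direction $E$ (Lewis, 1995). Therefore
$$\frac d{d\tau}\|K_\tau\|_p^p=p\sum_{j,l}\sigma_j^{p-1}\sigma_l\,c_{jl},\qquad c_{jl}=-\sum_k\operatorname{Im}\big((A_k)_{jl}(B_k)_{lj}\big).$$
Since $A_k$ and $B_k$ are Hermitian, $c_{lj}=-c_{jl}$. By Cauchy–Schwarz,
$$\sum_l|c_{jl}|\le\Big(\sum_kA_k^2\Big)_{jj}^{1/2}\Big(\sum_kB_k^2\Big)_{jj}^{1/2}\le1 .$$
The definition of $\kappa_+$ gives $|\sigma_j^{p-1}\sigma_l-\sigma_l^{p-1}\sigma_j|\le\kappa_+(p)(\sigma_j^p+\sigma_l^p)$. Pairing the terms $(j,l)$ and $(l,j)$, we get
$$\frac d{d\tau}\|K_\tau\|_p^p\le p\,\kappa_+(p)\sum_{j<l}(\sigma_j^p+\sigma_l^p)|c_{jl}|\le p\,\kappa_+(p)\|K_\tau\|_p^p .$$
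As $\|K_0\|_p=1$, Grönwall's inequality gives $\|K_\tau\|_p\le e^{\kappa_+(p)\tau}$.

**Shape of $\kappa$.** The two bounds give $\kappa(1)=1$, $\kappa(2)=0$, and $\kappa(p)>0$ for $p<2$. By Hölder's inequality, $\log\|K\|_p$ is convex in $1/p$. So $\kappa$ is a finite supremum of continuous convex functions of $1/p\in[1/2,1]$, in the sense that its values are finite. It is thus convex and lower semicontinuous on a closed interval, and hence continuous. A convex function that vanishes at the left endpoint and is positive elsewhere is strictly increasing. ∎

**Remark 1.** The pairing step adapts to Schatten norms a calculation used for entanglement rates of product Hamiltonians (Dür et al., 2001; Childs et al., 2004). Studying functions of a real element through the growth of its exponentials is classical for Fourier algebras (Helson et al., 1959).

**Lemma 2.** If $g$ is holomorphic on a neighborhood of $\Omega_p=\{z:|z|\le1,\ |\operatorname{Im}z|\le\kappa(p)\}$, then $\|g\|_{(p)}<\infty$.

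*Proof.* Choose $\eta>0$ so that $g$ is holomorphic near $\Omega'=\{|z|\le1+\eta,\ |\operatorname{Im}z|\le\kappa(p)+\eta\}$. By Cauchy's formula, it suffices to show that $r_\zeta(t)=1/(\zeta-t)$ satisfies $\|r_\zeta\|_{(p)}\le1/\eta$ for every $\zeta\in\partial\Omega'$.

If $|\zeta|=1+\eta$, apply Lemma 1 to $r_\zeta(t)=\sum_kt^k/\zeta^{k+1}$.

If $\operatorname{Im}\zeta=\kappa(p)+\eta$, then $r_\zeta=-i\int_0^\infty e^{i\tau\zeta}e_{-\tau}\,d\tau$. Conjugation preserves singular values, so
$$\|r_\zeta\|_{(p)}\le\int_0^\infty e^{-(\kappa(p)+\eta)\tau}e^{\kappa(p)\tau}d\tau=1/\eta.$$
The case $\operatorname{Im}\zeta=-\kappa(p)-\eta$ follows by conjugation. ∎

### 2.2 Application to Coresets

We use two known results.

**Fact 1 (Lee et al., 2008).** Let $M$ be a real matrix. The least $\gamma$ for which $M_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|\le\gamma$ and $\|v_j\|\le1$ equals the maximum of $\|(\sqrt{\mu_i\nu_j}M_{ij})\|_1$ over probability vectors $\mu,\nu$.

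**Fact 2 (Bansal et al., 2019).** Given vectors $z_j$ of norm at most $\gamma$, the Gram–Schmidt walk samples signs $s_j\in\{\pm1\}$ in polynomial time such that $\mathbb E\exp\langle y,\sum_js_jz_j\rangle\le\exp(C\gamma^2\|y\|^2)$ for all $y$. Here $C$ is an absolute constant.

The next lemma supplies the matrix that plays the role of $B^*B$.

**Lemma 3 (PSD majorant).** Let $g$ be real with $\|g\|_{(p)}<\infty$, let $x_1,\dots,x_n\in\mathbb B_d$, and write $g_q=(g(\langle x_i,q\rangle))_{i\le n}$. Put $\gamma=n^{1-1/p}\|g\|_{(p)}$. There is a PSD matrix $H$ with $H_{ii}\le\gamma^2$ for all $i$, and $g_qg_q^\top\preceq H$ for all $q\in\mathbb B_d$.

*Proof.* A matrix with $n$ rows satisfies $\|K\|_1\le n^{1-1/p}\|K\|_p$. For any finite set of queries, Fact 1 therefore gives $g_q=Uv_q$, where $\|v_q\|\le1$ and the rows of $U$ have norm at most $\gamma$. Then $H=UU^\top$ works for these queries. The PSD matrices with diagonal at most $\gamma^2$ form a compact set, and each query imposes a closed condition. So one $H$ works for all queries. ∎

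> **Algorithm 1: Halving With a PSD Majorant**
>
> **Input:** points $x_1,\dots,x_n$, target size $m\ge1$.
>
> While $n>m$:
> 1. If $n$ is odd, delete one point.
> 2. Take $H$ from Lemma 3 with $g=f'$, and write $H_{ij}=\langle u_i,u_j\rangle$.
> 3. Apply Fact 2 to $z_j=u_{2j-1}\otimes x_{2j-1}-u_{2j}\otimes x_{2j}$ for $j\le n/2$.
> 4. Keep $x_{2j-1}$ if $s_j=1$, and $x_{2j}$ otherwise.
>
> **Output:** the remaining points.

**Theorem 2.** Let $1\le p\le2$, and suppose $f$ extends holomorphically to a neighborhood of $\Omega_p$. Then every data set in $\mathbb B_d$ has an $\epsilon$-coreset of size $O\big((\sqrt d/\epsilon)^p\big)$.

*Proof.* By Lemma 2, $\|f'\|_{(p)}<\infty$. Consider one round with $n$ even, and put $\gamma=n^{1-1/p}\|f'\|_{(p)}$. The round changes $F_X(q)$ by $Z(q)/n$, where
$$Z(q)=\sum_js_j\big[f(\langle x_{2j-1},q\rangle)-f(\langle x_{2j},q\rangle)\big],\qquad Z(0)=0 .$$
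Let $U$ have rows $u_i$, and let $U^\dagger$ be its pseudoinverse. Since $g_qg_q^\top\preceq UU^\top$, the vector $v_q=U^\dagger g_q$ has norm at most $1$ and satisfies $f'(\langle x_i,q\rangle)=\langle u_i,v_q\rangle$. Integrating along the segment from $q'$ to $q$ gives
$$Z(q)-Z(q')=\Big\langle\sum_js_jz_j,\ \bar v\otimes(q-q')\Big\rangle,\qquad\bar v=\int_0^1v_{q'+t(q-q')}\,dt .$$
By Fact 2, this increment is subgaussian with parameter $O(\gamma\|q-q'\|)$. Dudley's inequality on $\mathbb B_d$ then gives $\mathbb E\sup_q|Z(q)|=O(\gamma\sqrt d)$.

Deleting one point changes the average by $O(1/n)$. So the expected error of a round that starts with $n$ points is $O(\sqrt d\,n^{-1/p})$. The sizes at least halve in each round, so the total expected error is $O(\sqrt d\,m^{-1/p})$. This is at most $\epsilon$ for some $m=O((\sqrt d/\epsilon)^p)$. ∎

**Remark 2.** Halving by means of a factorization follows Phillips and Tai (2020), and chaining was used in that setting by Bozzai and Rothvoss (2023). The new ingredient is the bound on $\gamma$.

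**Remark 3 (Running time).** Theorem 2 is an existence result, because Lemma 3 is not constructive. Some exponent below $2$ is attainable in polynomial time whenever $f$ is real analytic on $[-1,1]$. The degree-$k$ Chebyshev truncation $\sum_ja_jt^j$ of $f'$ has error $\delta=O(\vartheta^k)$ for some $\vartheta<1$, and $A=\sum_j|a_j|=O(3^k)$. Let $\Phi$ have rows $\phi(x_i)^\top$, as in Lemma 1. Then $H=2A\,\Phi\Phi^*+2n\delta^2I$ is a majorant, and it is computable from $(\Phi\Phi^*)_{il}=\sum_j|a_j|\langle x_i,x_l\rangle^j$. For $k=\lfloor(\log n)/5\rfloor$, its diagonal is $O(n^{1-c})$ with $c>0$.

## 3 The Exponent of Logistic Regression

### 3.1 Theoretical Results

We show that Theorem 2 gives the optimal exponent for the following losses.

**Definition 3.** A loss has *spectral decay* $\rho\in(0,\infty)$ if
$$\ell(u)=c_0+c_1u+\int_0^\infty(1-\cos\xi u)\,w(\xi)\,d\xi,$$
where $w\ge0$, $\int_0^\infty\min\{1,\xi^2\}w(\xi)\,d\xi<\infty$, and $\xi^{-1}\log w(\xi)\to-\rho$ as $\xi\to\infty$.

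The logistic loss has spectral decay $\pi$. Indeed, $\ell''$ is the logistic density, whose characteristic function is $\pi\xi/\sinh\pi\xi$. Fourier inversion and two integrations give $w(\xi)=1/(\xi\sinh\pi\xi)$. The robust losses $u^2/(1+u^2)$ and $\log(1+u^2)$ have spectral decay $1$, with $w=e^{-\xi}$ and $w=2e^{-\xi}/\xi$.

Our lower bounds rest on the next lemma, which says that short sketches force singular values to decay. It is a volume argument of the kind behind Carl's (1981) inequality. Li et al. (2021) also derive space bounds from the spectrum of a kernel.

**Lemma 4.** Let $\mu,\nu$ be probability measures on $\mathbb B_d$, and let $T:L^2(\mu)\to L^2(\nu)$ be the integral operator with kernel $f(\langle x,q\rangle)$. Put $M=\max\{1,\|f\|_\infty\}$. If $\sigma_N(T)\ge\sigma$ with $0<\sigma\le1$, then
$$N\le2\,b(d,\sigma/16)+2\log_2(1+16M/\sigma).\tag{1}$$
Consequently, for each $p>\beta(R)$ there is a constant $C$ such that
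$$N\,\sigma_N(T)^p\le Cd^C\qquad\text{for all }d,\mu,\nu,N.\tag{2}$$

*Proof.* Let $\delta=\sigma/16$, and take an optimal $\delta$-cover of the functions $F_X$. For a probability measure $P$ on $\mathbb B_d$, the function $F_P(q)=\int f(\langle x,q\rangle)\,dP(x)$ is a uniform limit of functions $F_X$. So it is covered as well.

Let $h$ be real with $\|h\|_{L^2(\mu)}\le1$. Then $h\mu=aP-a'P'$ for probability measures $P,P'$ and numbers $a,a'\in[0,1]$. Hence $Th=aF_P-a'F_{P'}$. Round $a$ and $a'$ down to multiples of $\delta/M$, and replace $F_P$ and $F_{P'}$ by centers of the cover. This moves $Th$ by at most $4\delta$ in the sup norm.

The image of the unit ball under $T$ therefore splits into at most $2^{2b(d,\delta)}(1+M/\delta)^2$ sets of $L^2(\nu)$-diameter at most $\sigma/2$. The image contains an $N$-dimensional Euclidean ball of radius $\sigma$. By volume, at least $2^N$ such sets are needed, which proves (1).

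For (2), take $\sigma=\min\{1,\sigma_N(T)\}$ and use $\sigma_N(T)\le M$. ∎

**Theorem 3.** Let $\ell$ have spectral decay $\rho$. If $R\le\rho$, then $\alpha(R)=1$. If $R>\rho$, then
$$\alpha(R)=\beta(R)=\kappa^{-1}(\rho/R)\in(1,2).$$

*Proof.* Put $a=\rho/R$.

**Upper bound.** By Definition 3, $f$ is holomorphic on the strip $|\operatorname{Im}z|<a$. So Theorem 2 applies whenever $\kappa(p)<a$. By Theorem 1, $\alpha(R)\le\kappa^{-1}(\min\{1,a\})$.

**Lower bound.** Let $a<1$, and fix $p\in(1,2)$ with $\kappa(p)>a$. It suffices to show $\beta(R)\ge p$. Suppose not, and apply (2) with an exponent $p_0\in(\beta(R),p)$. Since $\sum_NN^{-p/p_0}<\infty$, there is a constant $C$ such that
$$\|f[\mathcal C]\|_p\le Cd^C\quad\text{for every configuration in }\mathbb B_d.\tag{3}$$
We contradict (3) with tensor powers of one good configuration. Conjugating half of the factors prevents cancellation between frequencies.

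*The configuration.* Since $\kappa(p)>a$, there are a configuration $\mathcal C_0$ in some $\mathbb B_{d_0}$ and a number $t>0$ such that $K_s=e_s[\mathcal C_0]$ satisfies $\|K_t\|_p>e^{at}$. By duality, there is a matrix $A$ with $\|A\|_{p/(p-1)}=1$ for which
$$\psi(s)=\sum_{i,j}A_{ij}(K_s)_{ij}$$
satisfies $|\psi(t)|=\|K_t\|_p$. By continuity, there are $a''>a$ and $t'>t$ with $|\psi(s)|\ge e^{a''s}$ on $[t,t']$.

For $D\ge1$, let $\mathcal C_D$ consist of all points
$$\frac{(x_{i_1},\dots,x_{i_{2D}})}{\sqrt{2D}}\qquad\text{and}\qquad\frac{(q_{j_1},\dots,q_{j_D},-q_{j_{D+1}},\dots,-q_{j_{2D}})}{\sqrt{2D}},$$
with product weights. These points lie in $\mathbb B_{2Dd_0}$, and
$$e_\tau[\mathcal C_D]=K_{\tau/2D}^{\otimes D}\otimes\overline{K}_{\tau/2D}^{\otimes D}.$$
Let $\Lambda(g)$ be the entrywise pairing of $g[\mathcal C_D]$ with $A^{\otimes D}\otimes\overline A^{\otimes D}$. Schatten norms are multiplicative under tensor products, so
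$$|\Lambda(g)|\le\|g[\mathcal C_D]\|_p,\qquad\Lambda(e_\tau)=|\psi(\tau/2D)|^{2D}\ge0\quad(\tau\in\mathbb R).\tag{4}$$

*Evaluating $\Lambda(f)$.* With $W(\tau)=w(\tau/R)/R$, we have
$$f(s)=c_0+c_1Rs+\int_0^\infty(1-\cos\tau s)\,W(\tau)\,d\tau .$$
The functional $\Lambda$ is a finite combination of point evaluations, so it commutes with the integral. By (4) and Lemma 1,
$$|\Lambda(1)|\le1,\qquad|\Lambda(s)|\le1,\qquad|\Lambda(1-\cos\tau s)|\le\cosh\tau-1.$$
Use the last bound for $\tau\le1$ and the first for $\tau>1$. Uniformly in $D$, this gives
$$-\Lambda(f)=O(1)+\frac12\int_1^\infty\big(\Lambda(e_\tau)+\Lambda(e_{-\tau})\big)W(\tau)\,d\tau .$$
The integrand is nonnegative by (4). Fix $a'\in(a,a'')$. For large $D$ and $\tau\in[2Dt,2Dt']$, we have $W(\tau)\ge e^{-a'\tau}$ and $\Lambda(e_\tau)\ge e^{a''\tau}$. Hence
$$\|f[\mathcal C_D]\|_p\ge D(t'-t)\,e^{2Dt(a''-a')}-O(1).$$
This is exponential in the dimension $2Dd_0$, which contradicts (3). ∎

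**Corollary 1.** For logistic regression:

1. $\alpha(R)=1$ if and only if $R\le\pi$.
2. As $\eta=1-\pi/R\downarrow0$, we have $\alpha(R)=1+(1+o(1))\,\eta/\log(1/\eta)$.
3. For all large $R$, we have $2-11.7/R\le\alpha(R)\le2-9.4/R$.

The proof is a calculation with $\kappa_\pm$ and appears in Appendix A.1.

**Remark 4.** The hard instances have dimension $O(\log(1/\epsilon))$. The matrix $f[\mathcal C_D]$ has $e^{O(D)}$ rows and exponentially large $p$-norm, so $N\sigma_N^p\ge e^{\Omega(D)}$ for some $N$. Since $N\sigma_N^2\le M^2$, this forces $\sigma_N\le e^{-\Omega(D)}$. For large $D$ and $\epsilon=\sigma_N/16$, inequality (1) gives $b(2Dd_0,\epsilon)\ge\epsilon^{-p}$.

**Remark 5.** On $[-R,R]$ the logistic loss lies between two positive constants, so the same exponents hold for relative error. Now fix $\lambda>0$, and suppose a sketch approximates $\frac1n\sum_i\ell(\langle x_i,v\rangle)+\lambda\|v\|^2$ within a factor $1\pm\epsilon$ for all $v\in\mathbb R^d$. It has additive error $O(\epsilon)$ on each fixed ball. Since $\beta(R)\to2$, it cannot have size $\mathrm{poly}(d)\,\epsilon^{-p}$ for any $p<2$.

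### 3.2 Numerical Evaluation

Theorems 1 and 3 place the logistic exponent between the solutions of $\kappa_-(p)=\pi/R$ and $\kappa_+(p)=\pi/R$. Each of $\kappa_\pm$ is a maximum in one variable. The table lists the resulting bounds, rounded outward.

| $R$ | $\le\pi$ | $5$ | $10$ | $20$ |
|---|---|---|---|---|
| Lower bound on $\alpha(R)$ | $1$ | $1.10$ | $1.34$ | $1.57$ |
| Upper bound on $\alpha(R)$ | $1$ | $1.12$ | $1.38$ | $1.63$ |

## 4 Coresets for Arbitrary Losses

We now drop the assumption of spectral decay. Let $R_1$ be the supremum of the $r$ for which the restriction of $\ell$ to $(-r,r)$ extends holomorphically to the disc $|z|<r$. Let $R_2$ be the supremum of the $r$ for which $\ell$ is real analytic on $(-r,r)$. Each is $0$ if no such $r>0$ exists, so $0\le R_1\le R_2\le\infty$.

The next lemma shows that a short sketch forces the loss to be analytic. It is proved in Appendix A.2.

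**Lemma 5.** If $\beta(R)<2$, then $f$ is real analytic on $(-1,1)$. If $\beta(R)\le1$, then $f$ extends holomorphically to the open unit disc.

**Theorem 4.** Let $\ell$ be locally Lipschitz and not constant on $[-R,R]$.

1. If $R<R_1$, then $\alpha(R)=1$, and coresets of size $O(\sqrt d/\epsilon)$ exist.
2. If $R_1<R<R_2$, then $1<\beta(R)\le\alpha(R)<2$.
3. If $R>R_2$, then $\alpha(R)=\beta(R)=2$.

*Proof.* If $R<R_1$, apply Theorem 2 with $p=1$. This case is essentially the theorem of Karnin and Liberty. If $R<R_2$, then $f$ is holomorphic on a complex neighborhood of $[-1,1]$. Since $\kappa(p)\to0$ as $p\to2$, that neighborhood contains $\Omega_p$ for some $p<2$, and Theorem 2 gives $\alpha(R)<2$. The lower bounds are the contrapositives of Lemma 5. ∎

For the sigmoid $1/(1+e^u)$ and its square, $R_1=\pi$ and $R_2=\infty$. These losses therefore have the same threshold as logistic regression. For the hinge and squared hinge losses, $R_1=R_2=1$, so the exponent jumps from $1$ to $2$. Part 3 also applies to infinitely differentiable losses that fail to be analytic.

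## 5 Conclusion

The size of a coreset for a norm-bounded linear model is governed by the complex singularities of the loss. For logistic regression, the singularities at $\pm i\pi$ end the $1/\epsilon$ regime at norm $\pi$. Beyond that norm, unweighted subsets still beat sampling, and they achieve the same exponent as the best data structure.

Some questions remain. We have no closed form for $\kappa$, and we do not know whether the optimal exponent is attainable in polynomial time. We have not determined the optimal power of $d$. For general losses, Theorem 4 does not cover the radii $R_1$ and $R_2$ themselves.

## Appendix A: Omitted Proofs

### A.1 Proof of Corollary 1

Part 1 is Theorem 3 with $\rho=\pi$.

For part 2, let $p=1+\delta$ with $\delta\downarrow0$. Then
$$\kappa_+(p)\le\max_{0\le r\le 1}(r^\delta-r)=(1-\delta)\,\delta^{\delta/(1-\delta)}\le\delta^\delta.$$
Taking $t=\delta$ gives $\kappa_-(p)\ge\delta^\delta-O(\delta)$. Thus $1-\kappa(1+\delta)=\delta\log(1/\delta)+O(\delta)$. Setting this equal to $\eta$ proves the claim.

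For part 3, let $p=2-\delta$. We have $r^{1-\delta}-r\le\delta r^{1-\delta}\log(1/r)$. Substituting $r=e^{-y}$ gives
$$\limsup_{\delta\downarrow0}\frac{\kappa_+(2-\delta)}{\delta}\le\max_{y>0}\frac{y}{2\cosh y}<0.332 .$$
Taking $t=1/2$ and differentiating in $p$ gives
$$\liminf_{\delta\downarrow0}\frac{\kappa_-(2-\delta)}{\delta}\ge-\cos^2\tfrac12\,\log\cos\tfrac12-\sin^2\tfrac12\,\log\sin\tfrac12>0.269 .$$
Finally, $\pi/0.332>9.4$ and $\pi/0.269<11.7$. ∎

### A.2 Proof of Lemma 5

We apply (2) on spheres of growing dimension and obtain polynomials that converge to $f$ in the complex plane. The use of spherical harmonics for such lower bounds goes back to Bourgain et al. (1989).

**Spherical harmonics.** We recall some facts from Müller (1966). The harmonics of degree $k$ on $S^{D-1}$ form a space of dimension $N_k$, where
$$\binom{D+k-2}{k}\le N_k\le\binom{D+k-1}{k}.$$
A continuous kernel $h(\langle y,y'\rangle)$ acts on this space as a scalar $\lambda_k$. Let $\omega_D$ be the probability density on $[-1,1]$ proportional to $(1-s^2)^{(D-3)/2}$. Then $h=\sum_kN_k\lambda_kP_k$ in $L^2(\omega_D)$, where the Gegenbauer polynomials $P_k$ are orthogonal and have squared norm $1/N_k$.

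Laplace's formula states that
$$P_k(z)=\sum_j\binom k{2j}z^{k-2j}(z^2-1)^j\,\mathbb E\xi^{2j},$$
where $\xi$ is a coordinate of a uniform point on $S^{D-2}$. Since $\mathbb E\xi^{2j}\le(2j-1)!!/(D-1)^j$, it follows that
$$|P_k(z)|\le e^{k^2/(D-1)}\qquad\text{for complex }|z|\le1.\tag{5}$$

**Approximating polynomials.** Fix $p\in(1,2)$ with $p>\beta(R)$, and put $\theta=2/p-1>0$. Fix $t_0\in(-1,1)$, and set $c=1-|t_0|$ and $h(s)=f(t_0+cs)$. For $y,y'$ uniform on $S^{D-1}$, the unit vectors
$$x=\big(\sqrt{|t_0|},\sqrt c\,y\big),\qquad q=\big(\operatorname{sgn}(t_0)\sqrt{|t_0|},\sqrt c\,y'\big)$$
satisfy $f(\langle x,q\rangle)=h(\langle y,y'\rangle)$.

Fix an integer $L\ge1$, and take $D=Lm+3$ with $m\to\infty$. Below, $\mathrm{poly}(m)$ may depend on $L$ and $p$. By (2),
$$N_k|\lambda_k|^p\le\mathrm{poly}(m)\qquad\text{for all }k.\tag{6}$$
Let $g_m=\sum_{k\le m}N_k\lambda_kP_k$, computed in dimension $D=Lm+3$. By (6),
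$$\|h-g_m\|^2_{L^2(\omega_D)}=\sum_{k>m}N_k\lambda_k^2\le\mathrm{poly}(m)\sum_{k>m}N_k^{-\theta}.$$
For $k\ge m$ we have $N_k\ge\binom{D+m-2}{m}\ge L^m$. Put $j=\lceil4/\theta\rceil$. Once $D-2\ge j$, we also have $N_k\ge\binom{k+j}{j}$, so $\sum_kN_k^{-\theta/2}=O(1)$. The squared error is therefore at most $\mathrm{poly}(m)L^{-\theta m/2}$.

Let $r=1/(2\sqrt L)$ and $I=[-r,r]$. On $I$ we have $\omega_D\ge\frac12(1-r^2)^{Lm/2}\ge\frac12(3/4)^{m/2}$. Hence
$$\|h-g_m\|_{L^2(I)}\le\mathrm{poly}(m)\,(4/3)^{m/4}L^{-\theta m/4}.\tag{7}$$
By the inequalities of Bernstein and Nikolskii, a polynomial $P$ of degree at most $k$ satisfies
$$\max_{|z|\le r}|P(z)|\le(1+\sqrt2)^k\max_I|P|\le(1+\sqrt2)^k\frac{k+1}{\sqrt{2r}}\|P\|_{L^2(I)}.$$
Apply this to $g_{m+1}-g_m$, and note that $(1+\sqrt2)(4/3)^{1/4}<3$. For all large $m$,
$$\max_{|z|\le r}|g_{m+1}(z)-g_m(z)|\le\big(3L^{-\theta/4}\big)^m.\tag{8}$$

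**Case 1: $\beta(R)<2$.** Choose $L$ with $3L^{-\theta/4}<1$. By (8), the $g_m$ converge uniformly on the disc $|z|\le r$. By (7) and continuity, the limit equals $h$ on $I$. So $f$ is analytic at $t_0$, which was an arbitrary point of $(-1,1)$.

**Case 2: $\beta(R)\le1$.** Take $t_0=0$, so that $h=f$. Fix any $L$ large enough that $3L^{-1/8}\le r^{1/8}$. Then choose $p>1$ so close to $1$ that $\theta\ge1/2$ and $(e(L+3))^{1-1/p}\le e^{1/L}$.

For $k\le m$ we have $N_k\le\binom{D+m-1}{m}\le(e(L+3))^m$. So (6) gives
$$N_k|\lambda_k|\le\mathrm{poly}(m)\,N_k^{1-1/p}\le\mathrm{poly}(m)\,e^{m/L}.$$
By (5), $|P_k|\le e^{m/L}$ on the unit disc for $k\le m$. Hence, for large $m$, we have $|g_{m+1}-g_m|\le e^{3m/L}$ on $|z|\le1$. By (8), the same difference is at most $r^{m/8}$ on $|z|\le r$. Hadamard's three-circles theorem now gives
$$|g_{m+1}(z)-g_m(z)|\le\big(|z|^{1/8}e^{3/L}\big)^m\qquad\text{for }r\le|z|\le1 .$$
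Thus the $g_m$ converge locally uniformly on $|z|<e^{-24/L}$, and the limit agrees with $f$ near $0$. Since $L$ can be arbitrarily large, the Taylor series of $f$ at $0$ has radius of convergence at least $1$. By Case 1 and the identity theorem, it represents $f$ on all of $(-1,1)$. ∎
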